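\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\title{Ultra high dimensional generalised additive model with unknown link: Minimax Theory and a Polynomial Time Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rate theory of sparse generalised additive models usually takes the link function as given. We show that this knowledge can be dispensed with. Suppose that $s$ of the $p$ components are nonzero and have smoothness $d$, that the additive predictor is bounded, and that the unknown increasing link has smoothness $\beta$. The minimax squared error for the mean is then of order $\min\{sr,\sqrt r\}+n^{-2\beta/(2\beta+1)}$, where $r=n^{-2d/(2d+1)}+(\log p)/n$. We attain this rate in polynomial time, for every $s\le p$ and whenever $\log p=o(n)$. The covariates may be dependent, and neither a likelihood nor an initial estimator is needed. When $\beta\ge d$, the rate is the same as with a known link. Under an identifiability condition the components are estimated at the same rate, up to a common scale. A second step selects the true model, and an information criterion removes the need to know $s$.
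\end{abstract}

\section{Introduction}
The aim of this paper is to determine how accurately a generalised additive model can be estimated in ultra high dimensions when its link is unknown, and to reach that accuracy in polynomial time. We observe $n$ independent copies of $(X,Y)\in[0,1]^p\times\R$. The model \cite{HT} is
\begin{equation}\label{model}
\mu(x)=E(Y\mid X=x)=u(f(x)),\qquad f(x)=\alpha+\sum_{j=1}^pf_j(x_j),
\end{equation}
where $u$ is the inverse link. The components $f_j$ have smoothness $d$, and $s$ of them are nonzero. Both $s$ and $p$ may grow with $n$, the latter almost exponentially.

Our starting point is the work of Yang and Maiti \cite{YM}, who extended the two step method of \cite{HHW} to a known exponential family. For the group lasso with $m$ basis functions per component and penalty level $\lambda_n$, their Theorem 3.1 and Remark 3.4 state that $O(s)$ components are selected and that the squared error is of order
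\begin{equation}\label{old}
\gamma_2^{-2s}\Big\{\frac{sm\log(pm)}n+\lambda_n^2sm+s^2m^{-2d}\Big\},\qquad 0<\gamma_2<1/2.
\end{equation}
Components that are large relative to this error are retained. The bound is informative only for $s=O(\log n)$, and the method requires the correct link.

Better rates are available when the link is known. Put
\begin{equation}\label{rates}
r=n^{-2d/(2d+1)}+\frac{\log p}{n}.
\end{equation}
For the identity link the minimax rate is essentially $sr$ \cite{KY,RWY}. Tan and Zhang \cite{TZ} and Yao and Zhang \cite{YZ} treat approximate sparsity and adaptation, and \cite{FGL,JMR} study dependent designs. Haris, Simon and Shojaie \cite{HSS} obtain the rate $sr$ for a known likelihood, under compatibility and margin conditions. Raskutti, Wainwright and Yu \cite{RWY} observed that $sr$ need not be sharp when $f$ is bounded. For that case they gave the upper bound $(s^{1/d}\log s/n)^{1/2}+s\log(p/s)/n$.

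For an unknown link and fixed $p$, Horowitz and Mammen \cite{HM} proved optimal rates for the global minimiser of a nonconvex criterion. The general results on composite functions in \cite{BB,SH} also come without an efficient algorithm. A bilevel algorithm for the sparse model is proposed in \cite{YYC}, but we know of no minimax guarantee for it. Efficient methods do exist for single index models: the Isotron \cite{KS}, its Lipschitz version \cite{KKKS}, and the recent analysis in \cite{HTY}. Their bounds on the squared error are of order $n^{-1/2}$ or larger. Sparse variants appear in \cite{GRWN} and \cite{DSBR}. The latter combines isotonic regression with hard thresholding, and reaches the rate of isotonic regression under an identifiability condition on the linear index.

In this paper we prove that, for a bounded predictor and an unknown link of smoothness $\beta$, the minimax rate is
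\begin{equation}\label{new}
\min\{sr,\sqrt r\}+n^{-2\beta/(2\beta+1)},
\end{equation}
and we attain it in polynomial time. Thus the best rate previously obtained with a known link remains available without the link as soon as $\beta\ge d$. Unlike \eqref{old} and the bound of \cite{RWY}, the rate stops growing with $s$ at $s\asymp r^{-1/2}$, so the estimator is consistent even if $s=p$. To our knowledge, no polynomial time method was known to be minimax in this model.

There are two obstacles. The least squares criterion is not convex in $(u,f)$. Moreover, $f$ need not be identifiable even up to scale, so one cannot argue that an iteration contracts towards it. We deal with the first by constructing a convex class of \emph{smooth} links on which the calibration inequality of \cite{KKKS} remains true. We deal with the second by bounding the cost of thresholding by the prediction error rather than the coefficient error. A stability inequality that is free of the dimension then recovers the components when they are identifiable.

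Section \ref{sec:model} contains the notation and assumptions. Section \ref{sec:method} presents the two steps and the lower bound. Section \ref{sec:tuning} treats tuning, Section \ref{sec:comp} computation, and Section \ref{sec:disc} the limits of the results. All proofs are in the appendices.

\section{Model}\label{sec:model}
We work with \eqref{model}, normalised by $\int_0^1f_j=0$. Let $T=\{j:f_j\ne0\}$, $s=|T|\ge1$ and $\varepsilon=Y-\mu(X)$. Throughout, $\log p=o(n)$ and $n$ is large.

Let $\Pi_J$ be the orthogonal projection in $L_2[0,1]$ onto the piecewise polynomials of degree $\lceil d\rceil$ on $2^J$ equal intervals. These spaces are nested. Let $\phi_0=1,\phi_1,\phi_2,\dots$ be an orthonormal basis whose initial segments span them. For a constant $C_0$ depending on $d$,
\begin{equation}\label{basis}
\sum_{l\le N}\phi_l^2\le C_0(N+1),\quad
\|\Pi_Jh\|_\infty\le C_0\|h\|_\infty,\quad
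\sum_{l\ge1}l^{2d}\Big(\int h\phi_l\Big)^2\le C_0\|h\|_{W_2^d}^2 .
\end{equation}
The first two bounds follow by rescaling Legendre polynomials. The third is Jackson's inequality combined with $W_2^d=B^d_{2,2}$; see \cite{DL}. Take the least $J$ with $2^J\ge r^{-1/(2d)}$, and let $\phi_0,\dots,\phi_m$ span the range of $\Pi_J$. For $d>1/2$ this gives
\begin{equation}\label{m}
m^{-2d}\le r,\qquad m\le Cnr,\qquad mr\le C .
\end{equation}

\subsection*{\textit{Notations}}
A vector $\theta\in\R^{pm}$ has blocks $\theta_j\in\R^m$ and Euclidean norm $|\theta|$. The vector $\theta_A$ keeps the blocks in $A$ and sets the others to zero. We write
\[
g_{\theta,j}=\sum_{l=1}^m\theta_{jl}\phi_l,\qquad g_\theta(x)=\sum_jg_{\theta,j}(x_j)=\theta^T\Phi(x).
\]
The norms of $L_2(P_X)$ and $L_2[0,1]$ are $\|\cdot\|$ and $\|\cdot\|_2$. The empirical mean, norm and inner product are $P_n$, $\|\cdot\|_n$ and $\ip\cdot\cdot_n$. Also $\osc h=\sup h-\inf h$. Put
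\[
r_0=n^{-2\beta/(2\beta+1)},\qquad s_*=\min\{s,\lceil r^{-1/2}\rceil\},\qquad \rho_*=s_*r+r_0,
\]
so that $\rho_*$ has the order \eqref{new}. Positive constants $c,C$ depend only on the fixed constants of the assumptions, and never on $n,p,s$. ``With high probability'' means with probability at least $1-C\exp(-n^c)$.

\subsection*{\textit{Assumptions}}
\textbf{Assumption 1} (On the design). There is $\kappa\in(0,1]$ such that, for all $A\subset\{1,\dots,p\}$ and all bounded $g=\sum_{j\notin A}g_j(x_j)$ with $\int g_j=0$,
\[
\kappa\sum_j\|g_j\|_2^2\le E\Var\{g(X)\mid X_A\}\le\Var g(X)\le\kappa^{-1}\sum_j\|g_j\|_2^2 .
\]

\noindent\textbf{Assumption 2} (On the components). We have $d>1/2$, $\max_j\|f_j\|_{W_2^d}\le L$, and $|f|\le B$ on $[0,1]^p$.

\medskip\noindent\textbf{Assumption 3} (On the link). For an integer $\beta\ge1$ and some $c_1\in(0,1)$, the function $u\in C^\beta(\R)$ satisfies $c_1\le u'\le c_1^{-1}$, $|u(0)|\le c_1^{-1}$ and $|u^{(i)}|\le c_1^{-1}$ for $2\le i\le\beta$. We write $\psi=u^{-1}$.

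\medskip\noindent\textbf{Assumption 4} (On the errors). $E\{\exp(|\varepsilon|/\sigma)\mid X\}\le2$ for some $\sigma>0$.

\medskip
The last assumption is used only to estimate the individual components when the link is unknown.

\medskip\noindent\textbf{Assumption 5} (Identifiability). We have $d\ge1$, and at least two components satisfy $\|f_j\|_2\ge c_0>0$. Also $P_X\ge\kappa\nu$ for a product probability measure $\nu$ whose marginal densities are at least $\kappa$.

\medskip
Assumption 1 is a conditional version of the usual eigenvalue condition. It holds when the density of $X$ is bounded above and below, which is the kind of condition used in \cite{YM} to justify their design assumption. It also holds for well conditioned Gaussian copulas; see Appendix \ref{app:design}.

The canonical family of \cite{YM}, with cumulant function $b$, has $u=b'$. Their bounds on $b''$ and $b'''$ are the derivative bounds of Assumption 3 with $\beta=2$. For binary or count responses such bounds can hold only on a bounded interval, which is why we take $f$ bounded. Conversely, only the behaviour of $u$ on $[-B,B]$ matters: one can extend $\log u'$ to a compactly supported function and decrease $c_1$. The logit, probit and log links are therefore covered, for every $\beta$. Assumption 4 is weaker than sub-Gaussianity, and admits Poisson and Gamma responses.

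If $s=1$, a nonlinear change of $f_1$ can be absorbed into $u$. A condition such as Assumption 5 is therefore needed before the components can be estimated. Finally, additivity and Assumption 2 imply
\begin{equation}\label{l1}
\sum_j\|f_j\|_\infty\le\sum_j\osc f_j=\osc f\le2B .
\end{equation}

\section{Methodology \& Theoretical Properties}\label{sec:method}
\subsection{\textit{First step: model screening}}
Let $R=2C_0B$, and define the convex sets
\begin{align*}
\cK&=\Big\{\theta:\ \max_j\sum_{l}l^{2d}\theta_{jl}^2\le C_0L^2,\ \ \sum_j\|g_{\theta,j}\|_\infty\le R\Big\},\\
\cU&=\big\{v\in C^\beta[-R,R]:\ c_1\le v'\le c_1^{-1},\ \ |v^{(i)}|\le M_i\ \text{ for }2\le i\le\beta\big\}.
\end{align*}
The constants $M_i$ depend only on $c_1$ and $\beta$, and are specified in Lemma \ref{lem:inv}.

Fix a model size $k$ and a step length $\eta$. Start from $\theta^0=0$ and $A_0=\emptyset$. For $t=0,\dots,n$, write $g_t=g_{\theta^t}$ and do the following.
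\begin{enumerate}
\item[(a)] Find $v_t\in\cU$ that minimises $\|Y-v\circ g_t\|_n^2$ to within $n^{-2}$. Adjust its additive constant so that the residuals sum to zero; this can only improve the fit. Put $\mu_t=v_t\circ g_t$.
\item[(b)] Put $G^t=P_n\{(Y-\mu_t)\Phi\}$ and $z^t=\theta^t+\eta G^t$. Let $A_{t+1}$ index the $\min(k,p)$ blocks of $z^t$ with the largest norms.
\item[(c)] Let $\theta^{t+1}$ be a point of $\cK$, supported in $A_{t+1}$, within distance $1/n$ of the Euclidean projection of $z^t_{A_{t+1}}$ onto $\cK$.
\end{enumerate}
The projection in (c) is itself supported in $A_{t+1}$, because setting a block to zero preserves membership of $\cK$. All choices are made by fixed rules. Let $\hat t\in\{0,\dots,n\}$ minimise $\|Y-\mu_t\|_n$, and return
\[
\hat\mu=\mu_{\hat t},\qquad \hat f_j=g_{\theta^{\hat t},j},\qquad \hat A=A_{\hat t}.
\]
If the link is known, (a) may be replaced by
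\begin{enumerate}
\item[(a$'$)] Put $v_t=u(\alpha_t+\cdot)$, where $\alpha_t$ makes the residuals sum to zero.
\end{enumerate}

\begin{thm}\label{thm:main}
Under Assumptions 1--4 there are constants $\eta>0$ and $C_*$ such that, for $k=\lceil C_*s_*\rceil$, the following hold with high probability.
\begin{enumerate}
\item[(i)] $|\hat A|\le Cs_*$ and $\sum_{j\notin\hat A}\|f_j\|_2^2\le C\rho_*$. In particular, every component with $\|f_j\|_2^2>C\rho_*$ is retained.
\item[(ii)] $\|\hat\mu-\mu\|^2\le C\rho_*$.
\item[(iii)] If Assumption 5 also holds, there is a random $\lambda\in[c_1^2,c_1^{-2}]$ with
\[
\sum_{j=1}^p\|\hat f_j-\lambda f_j\|_2^2\le C\rho_* .
\]
\item[(iv)] If $u$ is known and (a$'$) is used, then (i) and (ii) hold with $s_*r$ in place of $\rho_*$. In addition, without Assumption 5,
\[
\sum_{j=1}^p\|\hat f_j-f_j\|_2^2\le C\min\{sr,\sqrt r\}.
\]
\end{enumerate}
\end{thm}

\begin{remark}
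Part (iv) is the direct counterpart of \eqref{old}. It has no exponential factor and no $s^2$ term, and $\log p$ does not multiply the nonparametric rate. Even for fixed $s$, the bound \eqref{old} is at least of order $(\log p/n)^{2d/(2d+1)}$. This exceeds $r$ by a power of $n$ when $\log p=n^a$ with $0<a<1$.
\end{remark}

\begin{remark}\label{rem:unb}
Dropping the bound $B$ costs at most a power of $s$. If $|\alpha|\le L$, then $|f|\le b:=Cs$. Divide $Y$ and $f$ by $b$, replace $u(t)$ by $u(bt)/b$, and replace $M_i$ by $b^{i-1}M_i$. Lemma \ref{lem:inv} is invariant under this rescaling. Higher derivatives enter the proof at only one other point, the entropy condition \eqref{ent}, which now holds with $br_0$ in place of $r_0$. So if $s(r+r_0)\to0$, the error bounds in (i) and (ii) hold with $s^3(r+r_0)$, and those in (iv) with $s^3r$.
\end{remark}

The rate in (ii) cannot be improved under any design allowed by Assumption 1. To state this, let $I$ be an open interval containing a point $y_0$ with $|y_0|<c_1^{-1}$. For $y\in I$, let $Q_y$ be a distribution with mean $y$ whose errors obey Assumption 4, and suppose $\mathrm{KL}(Q_y,Q_{y'})\le C(y-y')^2$. The Gaussian, Bernoulli, Poisson and Gamma families qualify for suitable $I$, $c_1$ and $\sigma$.

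\begin{thm}\label{thm:lower}
Let Assumption 1 hold and let $Y\mid X\sim Q_{\mu(X)}$. Then
\[
\inf_{\tilde\mu}\ \sup_{u,f}\ P\big(\|\tilde\mu-\mu\|^2\ge c\rho_*\big)\ge c .
\]
The infimum is over all estimators. The supremum is over pairs satisfying Assumptions 2 and 3, with at most $s$ nonzero components and with $\mu$ taking values in $I$. For any fixed $u$ satisfying Assumption 3 with $u(0)=y_0$, the same bound holds with $s_*r$ in place of $\rho_*$, both for this loss and for $\sum_j\|\tilde f_j-f_j\|_2^2$.
\end{thm}

\subsection{\textit{Second step: post selection}}
For a constant $a_1$, let
\begin{equation}\label{That}
\hat T=\{j:\ \|\hat f_j\|_2^2>a_1(kr+r_0)\}.
\end{equation}
Then repeat the first step on the covariates in $\hat T$ alone, with both $p$ and $s$ replaced by $|\hat T|$.

\begin{thm}\label{thm:sel}
In the setting of Theorem \ref{thm:main}, let $a_1$ be sufficiently large. There is a constant $C_1$ such that the following hold with high probability.
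\begin{enumerate}
\item[(i)] $\hat T\subset T$, and $\hat T=T$ provided that
\begin{equation}\label{min}
\min_{j\in T}\|f_j\|_2^2\ge C_1\rho_* .
\end{equation}
\item[(ii)] Under \eqref{min}, the refitted estimator satisfies parts (ii) and (iii) of Theorem \ref{thm:main} with $\rho_*$ replaced by $sn^{-2d/(2d+1)}+n^{-2\beta/(2\beta+1)}$.
\end{enumerate}
\end{thm}

The refitted rate involves neither $p$ nor any logarithm.

\section{Tuning parameter selection}\label{sec:tuning}
The first step uses $s$, $d$ and $\beta$. As in \cite{YM}, we tune by a generalised information criterion. Since there is no likelihood, the residual sum of squares replaces the deviance.

Let $\mathcal D$ be a fixed finite set of smoothness pairs that contains $(d,\beta)$. For $(d',\beta')\in\mathcal D$, let $r'$ and $r_0'$ be the corresponding rates. For each $\gamma=(k,d',\beta')$ with $1\le k\le1/r'$, let $\hat\mu_\gamma$ be the first step estimator and put $\rho_\gamma=kr'+r_0'$. Let $\hat\gamma$ minimise
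\[
GIC(\gamma)=\|Y-\hat\mu_\gamma\|_n^2+a_2\rho_\gamma .
\]

\begin{thm}\label{thm:gic}
Under Assumptions 1--4, if the constant $a_2$ is sufficiently large, the following hold with high probability.
\begin{enumerate}
\item[(i)] $\rho_{\hat\gamma}\le C\rho_*$, and the selected estimator satisfies the error bounds in parts (i)--(iii) of Theorem \ref{thm:main}.
\item[(ii)] Let $\mathcal D=\{(d,\beta)\}$, and use the selected $k$ in \eqref{That}. If $a_1$ and then $C_1$ are sufficiently large, \eqref{min} implies $\hat T=T$.
\end{enumerate}
\end{thm}

\section{Numerical Properties}\label{sec:comp}
We check here that the procedure runs in polynomial time. We report no simulations.

Step (b) takes $O(npm)$ operations. Step (c) is a convex program in at most $km$ coefficients. Its supremum norm constraints are semidefinite representable, because they concern univariate polynomials of fixed degree on intervals.

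For step (a), use polynomials of degree $N$ on $[-R,R]$ in Bernstein form, with coefficients $b_0,\dots,b_N$. Put $\tau=2R/N$ and impose the linear constraints
\[
c_1\tau\le\Delta b_l\le\tau/c_1,\qquad |\Delta^ib_l|\le M_i\tau^i\quad(2\le i\le\beta),
\]
where $\Delta$ is the forward difference. By the derivative formula for Bernstein polynomials, every such polynomial lies in $\cU$. Conversely, the Bernstein polynomial of any $v\in\cU$ satisfies the constraints, and is uniformly within $R/(c_1\sqrt N)$ of $v$. A convex quadratic program with $N\asymp n^4(1+\|Y\|_n)^2$ therefore achieves the required accuracy. We have not tried to reduce this degree.

There are $n+1$ iterations, and the criterion of Section \ref{sec:tuning} compares $O(n)$ runs.

\section{Discussion}\label{sec:disc}
We have found the minimax rate of the bounded generalised additive model at every sparsity level, with known or unknown link. Screening, estimation, selection and tuning can all be carried out in polynomial time without knowing the link.

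The results have some limits. Our design is random, whereas \cite{YM} state their theorems for a fixed design. The procedure uses the constants in the assumptions, although conservative values suffice. For an unbounded predictor, Remark \ref{rem:unb} removes the exponential factor, but we do not claim that its power of $s$ is sharp. We also do not claim that \eqref{min} is the weakest condition for selection. Finally, the term $r_0$ is necessary for estimating $\mu$, but we do not know whether it is necessary for estimating the components when $\beta<d$.

\appendix
\section{Derivation of Assumption 1}\label{app:design}
We have $E\Var(g\mid X_A)=\inf_qE\{g(X)-q(X_A)\}^2$. Under Lebesgue measure, both this infimum and $\int g^2$ equal $\sum_j\|g_j\|_2^2$. Assumption 1 therefore holds if the density of $X$ lies in $[\kappa,\kappa^{-1}]$. The same comparison, made one coordinate at a time, covers independent covariates with marginal densities in $[\kappa,\kappa^{-1}]$.

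Next, let $X_j$ be the probability transform of $Z_j$, where $Z\sim N(0,\Sigma)$ and the correlation matrix $\Sigma$ has spectrum in $[\kappa,\kappa^{-1}]$. Write $Z=Z'+\sqrt\kappa\,Z''$, with $Z''$ standard normal and independent of $Z'$. Conditioning on more variables gives
\[
E\Var(g\mid X_A)\ge E\Var(g\mid Z',Z''_A)=\sum_{j\notin A}E\Var(g_j\mid Z'_j)\ge\kappa\sum_j\|g_j\|_2^2,
\]
because the maximal correlation of $Z_j$ and $Z_j'$ is $\sqrt{1-\kappa}$. For the upper bound, expand each $g_j(X_j)$ in normalised Hermite polynomials of $Z_j$. Different degrees are uncorrelated. The polynomials of degree $i\ge1$ have as covariance matrix the $i$th entrywise power of $\Sigma$. Its norm is at most $\kappa^{-1}$, by the Schur product theorem.

\section{Proofs of lemmas and theorems}
We use the following standard facts; see \cite{BLM} and \cite[Chapter 5]{Wa}.

\emph{Bernstein's inequality.} Let $\xi$ satisfy the conditional moment bound of Assumption 4, and let $h$ be a fixed function. With probability at least $1-2e^{-x}$,
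\begin{equation}\label{bern}
|P_n(\xi h)-E(\xi h)|\le C\big(\|h\|\sqrt{x/n}+\|h\|_\infty x/n\big).
\end{equation}
In particular, $P_n|\varepsilon|\le C$ with high probability.

\emph{Suprema of nonnegative functions.} If $Z=\sup_hP_nh$ over a separable class with $0\le h\le b$, then $nZ/b$ is self-bounding. Hence $Z\le2EZ+2bx/n$ with probability at least $1-e^{-x}$.

\emph{Entropy.} The logarithm of the $\tau$-covering number is at most $C\tau^{-1/d}$ for the ellipsoid $\{\sum_ll^{2d}\theta_l^2\le C\}$ in $\ell_2$. It is at most $C\tau^{-1/\beta}$ for a fixed ball of $C^\beta[-R,R]$ in the supremum norm. A subset of the unit ball of an $N$-dimensional normed space has a $\tau$-net of size at most $(1+2/\tau)^N$. All nets below are subsets of the set that they cover.

\medskip
The first lemma supplies the direction along which we test the optimality of the fitted link. In the Lipschitz case, the resulting inequality is the calibration inequality of \cite{KKKS}. The point here is that all higher derivative constraints can be preserved as well.

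\begin{lemma}\label{lem:inv}
There are $M_2,\dots,M_\beta$, depending only on $c_1$ and $\beta$, such that for every $u$ satisfying Assumption 3 and every $v\in\cU$, the function
\[
w(t)=v(t)+c_1\{t-\psi(v(t))\}
\]
belongs to $\cU$.
\end{lemma}
\begin{proof}
We have $c_1\le\psi'\le c_1^{-1}$, and the derivatives of $\psi$ of orders $2,\dots,\beta$ are bounded in terms of $c_1$ and $\beta$. Put $a=c_1\psi'(v)\in[c_1^2,1]$. Then
\[
w'=(1-a)v'+a/\psi'(v)
\]
is a convex combination of two numbers in $[c_1,c_1^{-1}]$. For $i\ge2$, the chain rule gives
\[
w^{(i)}=(1-a)v^{(i)}-c_1F_i,
\]
where $F_i$ is a polynomial in $\psi''(v),\dots,\psi^{(i)}(v)$ and $v',\dots,v^{(i-1)}$. Thus $|F_i|\le D_i$ for a constant $D_i$ determined by $c_1,\beta,M_2,\dots,M_{i-1}$. Define $M_i=D_i/c_1$ recursively. Then $|w^{(i)}|\le(1-c_1^2)M_i+c_1D_i=M_i$.
\end{proof}

The second lemma shows that the sizes of the components are determined by the mean, even when their shapes are not.

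\begin{lemma}\label{lem:supp}
Let $g,\tilde g$ be bounded additive functions whose components integrate to zero, and let $v,\tilde v$ have slopes in $[c_1,c_1^{-1}]$. For every $D\subset\{1,\dots,p\}$,
\[
\sum_{j\in D}\|g_j\|_2^2\le C\sum_{j\in D}\|\tilde g_j\|_2^2+C\|v\circ g-\tilde v\circ\tilde g\|^2 .
\]
\end{lemma}
\begin{proof}
The seminorm $N(h)=\|h-E(h\mid X_{D^c})\|$ is at most $\|h\|$. Also $2N(h)^2=E\{h(X)-h(X')\}^2$, where $X'$ is a conditionally independent copy of $X$ given $X_{D^c}$. Hence
\[
c_1N(g)\le N(v\circ g)\le c_1^{-1}N(\tilde g)+\|v\circ g-\tilde v\circ\tilde g\| .
\]
Apply Assumption 1 to $N(g)$ and to $N(\tilde g)$.
\end{proof}

In the next two lemmas, $k\ge1$ and $kr\le\rho\le2$. The constants do not depend on $k$ or $\rho$. Let $\cK_k$ be the set of points of $\cK$ with at most $k$ nonzero blocks.

\begin{lemma}\label{lem:emp}
Let $F$ be a fixed function with $|F|\le C$. Let $\cV$ be a class of functions on $[-R,R]$ whose supremum norms and Lipschitz constants are at most $C$, and whose covering numbers satisfy
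\begin{equation}\label{ent}
\log N(2^{-i}\sqrt\rho,\cV,\|\cdot\|_\infty)\le Cn\rho\,2^i\qquad(i\ge0).
\end{equation}
With high probability, every $h=v\circ g_\theta-F$ with $v\in\cV$ and $\theta\in\cK_k$ satisfies
\[
\big|\|h\|_n-\|h\|\big|\le C\sqrt\rho,\qquad |\ip\varepsilon h_n|\le C\sqrt\rho\,(\|h\|+\sqrt\rho).
\]
In particular, when $F=\mu$,
\begin{equation}\label{rss}
\tfrac12\|h\|^2-C\rho\le\|Y-v\circ g_\theta\|_n^2-\|\varepsilon\|_n^2\le2\|h\|^2+C\rho .
\end{equation}
\end{lemma}
\begin{proof}
Put $\|g\|_*=\max\{\|g\|/\sqrt\rho,\|g\|_\infty\}$. We first show that
\begin{equation}\label{entg}
\log N(\tau,\{g_\theta:\theta\in\cK_k\},\|\cdot\|_*)\le Cn\rho\log(2/\tau)\qquad(0<\tau\le1).
\end{equation}
Fix one of the at most $p^k$ sets of $\min(k,p)$ blocks. Cover the ellipsoid of each block at radius $\sqrt r$, and split the range $[-R,R]$ of $Eg_\theta$ into intervals of length $\sqrt\rho$. This gives at most $e^{Ckm}(1+2R/\sqrt\rho)$ cells. By Assumption 1 and $|g_\theta|\le R$, each cell has $\|\cdot\|_*$-diameter at most $C$. It lies in a space of dimension at most $km$, so it has a $\tau$-net of size $(C/\tau)^{km}$. Since $km+k\log p+\log n\le Cn\rho$, we obtain \eqref{entg}.

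Let $i_0\ge0$ be the least integer with $2^{-i_0}\le\sqrt\rho$. For $0\le i\le i_0$, approximate $v$ within $2^{-i}\sqrt\rho$ using \eqref{ent}, and approximate $g_\theta$ within $4^{-i}$ using \eqref{entg}. The resulting approximation $h_i$ of $h$ ranges over at most $\exp(Cn\rho2^i)$ functions. As $\sqrt\rho\le2^{1-i}$, it satisfies
\[
\|h-h_i\|\le C2^{-i}\sqrt\rho,\qquad\|h-h_i\|_\infty\le C4^{-i}.
\]
Apply \eqref{bern} to all the functions $h_0$ and all the increments $h_i-h_{i-1}$, with $x$ a large multiple of $n\rho2^i$. Outside an event of probability $Ce^{-n\rho}$,
\[
|\ip\varepsilon{h_0}_n|\le C\sqrt\rho\,(\|h_0\|+\sqrt\rho),\qquad
|\ip\varepsilon{h_i-h_{i-1}}_n|\le C\rho\,(2^{-i/2}+2^{-i}).
\]
The remainder $h-h_{i_0}$ is uniformly at most $C\rho$, and $P_n|\varepsilon|\le C$. Summing gives the bound on $\ip\varepsilon h_n$.

All these functions are uniformly bounded. The same argument therefore applies to $h_0^2$ and $h_i^2-h_{i-1}^2$, with $\xi=1$ in \eqref{bern}. It yields $|\|h\|_n^2-\|h\|^2|\le C\sqrt\rho(\|h\|+\sqrt\rho)$, which implies the comparison of norms. Expanding the square gives \eqref{rss}.
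\end{proof}

The next lemma replaces an upper bound on the empirical sparse eigenvalues, which would restrict the growth of $k$.

\begin{lemma}\label{lem:grad}
Write $\bar g_\delta=g_\delta-Eg_\delta$. With high probability, for all $\delta$ with $|\delta|\le1$ and at most $3k$ nonzero blocks, and for all bounded $h$,
\[
|\ip\varepsilon{\bar g_\delta}_n|\le C\sqrt\rho,\qquad
|\ip h{\bar g_\delta}_n|\le C(\|h\|_n+\|h\|_\infty\sqrt\rho).
\]
\end{lemma}
\begin{proof}
If $\delta$ is a unit vector with one nonzero block, then $\|\bar g_\delta\|\le C$ and $\|\bar g_\delta\|_\infty\le C\sqrt m$. Let $\xi$ be either $\varepsilon$ or an independent random sign. Apply \eqref{bern} on a $1/2$-net of the unit sphere of each block; there are at most $p5^m$ points in all. By \eqref{m}, for $x\ge1$,
\[
\max_j|P_n\{\xi(\Phi_j-E\Phi_j)\}|\le Cx\sqrt r
\]
with probability at least $1-2e^{-nrx}$. By the Cauchy--Schwarz inequality this proves the first claim. For random signs it also gives $E\sup_\delta\ip\xi{\bar g_\delta}_n\le C\sqrt\rho$.

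Let $H(y)=\sup_{|x|\le1}(xy-x^2/2)$ be Huber's function. It is $1$-Lipschitz, and $0\le H(y)\le\min(y^2/2,|y|)$. Put $Z=\sup_\delta P_nH(\sqrt\rho\,\bar g_\delta)$. Symmetrisation and contraction give
\[
EZ\le\frac\rho{2\kappa}+2\sqrt\rho\,E\sup_\delta\ip\xi{\bar g_\delta}_n\le C\rho .
\]
The functions in this supremum lie between $0$ and $C\sqrt{\rho km}\le C\rho\sqrt n$. Hence $Z\le C\rho$ with probability at least $1-e^{-\sqrt n}$.

For $h\ne0$, put $a=\sqrt\rho/(\|h\|_n+\|h\|_\infty\sqrt\rho)$. Then $|ah|\le1$, so the definition of $H$ gives
\[
a\sqrt\rho\,|\ip h{\bar g_\delta}_n|\le a^2\|h\|_n^2/2+Z\le C\rho .
\]
This is the second claim.
\end{proof}

The last lemma is the stability inequality. Its plan, to smooth in one coordinate and then apply a Poincar\'e type bound, resembles that of the projection inequality of Johnson and Barron \cite{JB}.

\begin{lemma}\label{lem:stab}
Let Assumptions 2 and 5 hold. Let $w\in C^1(\R)$ satisfy $c_1^2\le w'\le c_1^{-2}$, and let $g=\sum_jg_j$ be bounded with $\int g_j=0$. Then for some $\lambda\in[c_1^2,c_1^{-2}]$,
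\[
\sum_j\|g_j-\lambda f_j\|_2^2\le C\|w\circ f-g\|^2 .
\]
\end{lemma}
\begin{proof}
Label the two large components $1$ and $2$. Replace the first two marginals of $\nu$ by Lebesgue measure, so that now $P_X\ge\kappa^3\nu$. Put $e=w\circ f-g$ and $\epsilon^2=\int e^2d\nu\le C\|e\|^2$.

For $j=1,2$, the range $I_j$ of $f_j$ has length at least $c_0$. Let $x_j^-$ minimise $f_j$ and let $x_j^+$ maximise it. For continuous $K$, define the oriented integral
\[
\cL_j(K,h)=\int_{x_j^-}^{x_j^+}h(x)K(f_j(x))f_j'(x)\,dx .
\]
By the Cauchy--Schwarz inequality and a change of variables,
\begin{equation}\label{L}
|\cL_j(K,h)|\le C\|K\|_\infty\|h\|_2,\qquad \cL_j(K,q\circ f_j)=\int_{I_j}qK\quad\text{for continuous }q .
\end{equation}
Let $\tau=c_0/8$. Choose $C^1$ probability densities $K_j$, supported within $\tau$ of the midpoint of $I_j$, with $\|K_j\|_\infty+\|K_j'\|_\infty\le C$. Their translates by at most $\tau$ are still supported in $I_j$.

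Put $F=f-f_1$, $G=g-g_1$, $e_1=(\int e^2dx_1)^{1/2}$ and $W(y)=\int w(y+z)K_1(z)\,dz$. Regard $w(f_1+F)=g_1+G+e$ as an identity in $x_1$. Apply $\cL_1$ to it, first with the kernel $K_1$ and then with the kernel $-K_1'(\cdot-t)$, whose integral is zero. By \eqref{L}, for all $(x_2,\dots,x_p)$ and all $|t|\le\tau$,
\begin{equation}\label{W}
|W(F)-G-\cL_1(K_1,g_1)|\le Ce_1,\qquad |W'(F+t)-\lambda(t)|\le Ce_1,
\end{equation}
where $\lambda(t)=\cL_1(-K_1'(\cdot-t),g_1)$ does not depend on $x$.

Choose a value of $(x_3,\dots,x_p)$ at which $\iint e^2dx_1dx_2\le\epsilon^2$. Let $F_0$ be the value of $f-f_1-f_2$ there, and set
\[
\lambda=\iint w'(F_0+z_1+z_2)K_1(z_1)K_2(z_2)\,dz_1dz_2\in[c_1^2,c_1^{-2}].
\]
At the chosen value, apply $\cL_2$ with the kernel $K_2(\cdot+t)$ to the function $x_2\mapsto W'(F+t)-\lambda(t)$. The result is $\lambda-\lambda(t)$. Thus \eqref{L} and \eqref{W} give $|\lambda-\lambda(t)|\le C\epsilon$. Consequently $V(y)=W(y)-\lambda y$ satisfies, at every $(x_2,\dots,x_p)$,
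\begin{equation}\label{V}
\sup_{|t|\le\tau}|V'(F+t)|\le C(e_1+\epsilon).
\end{equation}

For $j\ge2$, let $o_j$ be the oscillation of $V(F)$ in the coordinate $x_j$. If $\osc f_j\le\tau$, then \eqref{V} gives $o_j\le C(e_1+\epsilon)\osc f_j$. If $\osc f_j>\tau$, then
\[
o_j\le\int|V'(F)|\,|f_j'|\,dx_j\le C\Big\{\int(e_1+\epsilon)^2d\nu_j\Big\}^{1/2}.
\]
In both cases $\int o_j^2d\nu\le C\epsilon^2(\osc f_j)^2$. The Efron--Stein inequality and \eqref{l1} now give
\[
\Var_\nu V(F)\le\sum_{j\ge2}\int o_j^2\,d\nu\le C\epsilon^2 .
\]
Together with the first bound in \eqref{W}, this yields
\[
\kappa\sum_{j\ne1}\|g_j-\lambda f_j\|_2^2\le\Var_\nu(G-\lambda F)\le C\epsilon^2 .
\]
The definition of $\lambda$ is symmetric in the first two coordinates. Exchanging them bounds the remaining term $j=1$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $2s_*\le k\le1/r$, $0<\eta\le1$ and $\rho=kr+r_0$. Until $k$ and $\eta$ are chosen in Step 4, no constant depends on them.

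\emph{Step 1: a sparse comparator.} Let $S$ index the $s_*$ largest values of $\|f_j\|_2$. Let $\theta^*$ consist of the coefficients of $\Pi_Jf_j$ for $j\in S$, and be zero elsewhere. By \eqref{basis} and \eqref{l1}, $\theta^*\in\cK_k$. The sum $\sum_{j\notin S}\|f_j\|_2^2$ vanishes if $s_*=s$. Otherwise \eqref{l1} bounds it by $4B^2/s_*\le4B^2s_*r$. Put
\[
g^*=g_{\theta^*},\qquad\alpha^*=E(f-g^*),\qquad\mu^*=u(\alpha^*+g^*).
\]
Assumptions 1 and 3, with \eqref{basis} and \eqref{m}, give
\begin{equation}\label{approx}
\|\mu-\mu^*\|^2\le c_1^{-2}\Var(f-g^*)\le Cs_*r\le C\rho .
\end{equation}

The residuals in (a) sum to zero, so $\|v_t\|_\infty\le|P_nY|+2R/c_1$. On the event $P_n|\varepsilon|\le C$, the functions $v_t$, $\psi\circ v_t$ and $u(\alpha^*+\cdot)$ therefore all lie in a fixed ball $\cV$ of $C^\beta[-R,R]$. This ball satisfies \eqref{ent}, since $\rho^{-1/(2\beta)}\le r_0^{-1/(2\beta)}=nr_0$. From now on we work on the intersection of this event, the event of Lemma \ref{lem:grad}, and the events of Lemma \ref{lem:emp} for $F=\mu$ and $F=\psi\circ\mu^*$. Put $e_t=\|\mu_t-\mu^*\|$.

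\emph{Step 2: the update points towards $\theta^*$.} Let $w$ be given by Lemma \ref{lem:inv} for $v=v_t$. The function $v_t+(w-v_t)/n$ belongs to $\cU$, so its criterion in (a) is at least that of $v_t$ minus $n^{-2}$. Expanding the square, and using $|w-v_t|\le C$, gives
\begin{equation}\label{calib}
\ip{Y-\mu_t}{g_t-\psi\circ\mu_t}_n\le C/n .
\end{equation}
Let $h=\psi\circ\mu^*-\psi\circ\mu_t$. Recall that $\psi\circ\mu^*=\alpha^*+g^*$ and that the residuals sum to zero. Hence
\begin{align*}
\ip{G^t}{\theta^*-\theta^t}&=\ip{Y-\mu_t}{\psi\circ\mu^*-g_t}_n\\
&\ge\ip{\mu^*-\mu_t}h_n+\ip{\mu-\mu^*}h_n+\ip\varepsilon h_n-C/n .
\end{align*}
The first term on the right is at least $c_1\|h\|_n^2$. By Lemma \ref{lem:emp} and \eqref{approx}, the next two are at most $C\sqrt\rho(\|h\|_n+\sqrt\rho)$ in absolute value. Also $\|h\|_n\ge\|h\|-C\sqrt\rho\ge c_1e_t-C\sqrt\rho$. Therefore
\begin{equation}\label{F1}
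\ip{G^t}{\theta^*-\theta^t}\ge c\,e_t^2-C\rho .
\end{equation}
Again because the residuals sum to zero, $\ip{G^t}\delta=\ip{\varepsilon+\mu-\mu_t}{\bar g_\delta}_n$. Lemmas \ref{lem:emp} and \ref{lem:grad} then give
\begin{equation}\label{F2}
|G^t_D|\le C(e_t+\sqrt\rho)\qquad\text{whenever }|D|\le3k .
\end{equation}
Two applications of Lemma \ref{lem:supp} give
\begin{equation}\label{F3}
|\theta^t_{S^c}|\le Ce_t,\qquad|\theta^*_{A_t^c}|\le Ce_t .
\end{equation}

\emph{Step 3: the cost of thresholding.} As in \cite{JTK}, we make thresholding cheap by keeping more blocks than the comparator has. Here \eqref{F3} lets us express the cost through $e_t$ and $e_{t+1}$.

Write $z=z^t$, $A=A_{t+1}$ and $D=A_t\cup A\cup S$. Projection onto $\cK$ does not increase the distance to $\theta^*$, and $|\theta|\le R$ on $\cK$. Hence
\begin{align*}
|\theta^{t+1}-\theta^*|^2-C/n&\le|z_A-\theta^*|^2\\
&=|z_D-\theta^*|^2+\sum_{j\in D\setminus A}\big(2\ip{z_j}{\theta_j^*}-|z_j|^2\big)\\
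&\le|z_D-\theta^*|^2+2|z_{S\setminus A}|\,|\theta^*_{A^c}| .
\end{align*}
If $S\setminus A$ is nonempty, then $|A|=k$ and $|A\setminus S|\ge k/2$. Every block of $z$ in $A$ is at least as large as every block outside it. So, by \eqref{F2} and \eqref{F3},
\[
|z_{S\setminus A}|\le\sqrt{\frac{2s_*}k}\,|z_{A\setminus S}|
\le\sqrt{\frac{2s_*}k}\big(|\theta^t_{S^c}|+\eta|G_D^t|\big)\le C\sqrt{\frac{s_*}k}\,(e_t+\sqrt\rho).
\]
Moreover $|\theta^*_{A^c}|\le Ce_{t+1}$ and $z_D=\theta^t+\eta G_D^t$. Expand $|z_D-\theta^*|^2$ and use \eqref{F1} and \eqref{F2}. For some constants $c',C'>0$ we obtain
\begin{equation}\label{rec}
\begin{split}
|\theta^{t+1}-\theta^*|^2\le{}&|\theta^t-\theta^*|^2-(2c'\eta-C'\eta^2)e_t^2\\
&+C'\sqrt{s_*/k}\,(e_t^2+e_{t+1}^2)+C'\rho .
\end{split}
\end{equation}

\emph{Step 4: conclusion.} Take $\eta=\min\{1,c'/(2C')\}$, and take $C_*\ge2$ with $C'/\sqrt{C_*}\le c'\eta/4$. For large $n$, the choice $k=\lceil C_*s_*\rceil$ satisfies $k\le1/r$ and $\rho\le C\rho_*$. Summing \eqref{rec} over $t<n$ gives
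\[
c'\eta\sum_{t<n}e_t^2\le|\theta^*|^2+Ce_n^2+C'n\rho\le C+C'n\rho .
\]
Some iterate therefore has $e_t^2\le C\rho_*$, and hence $\|\mu_t-\mu\|^2\le C\rho_*$ by \eqref{approx}. By \eqref{rss}, the iterate with the smallest residual sum of squares satisfies a bound of the same order. This proves (ii).

Part (i) follows from $|\hat A|\le k$, part (ii), and Lemma \ref{lem:supp} with $D=\hat A^c$.

For (iii), extend $v_{\hat t}$ affinely to a $C^1$ function on $\R$, and put $w=v_{\hat t}^{-1}\circ u$. Then $c_1^2\le w'\le c_1^{-2}$ and $|w\circ f-g_{\hat t}|\le|\mu-\hat\mu|/c_1$. Apply Lemma \ref{lem:stab}.

For (iv), repeat the proof with $\rho=kr$. Now $g_t-\psi\circ\mu_t=-\alpha_t$ is constant, so the left side of \eqref{calib} is zero. Since $u(\alpha_t-R)\le P_nY\le u(\alpha_t+R)$, we have $|\alpha_t|\le C$. We may thus let $\cV$ consist of the functions $u(a+\cdot)$ and $a+\cdot$ with $|a|\le C$. The left side of \eqref{ent} is then at most $C(i+\log n)$, so \eqref{ent} holds. This gives (i) and (ii) with $s_*r$. Finally,
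\[
\kappa\sum_j\|\hat f_j-f_j\|_2^2\le\|\alpha_{\hat t}+g_{\hat t}-f\|^2\le c_1^{-2}\|\hat\mu-\mu\|^2 .\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:lower}}
\begin{proof}
We use Fano's lemma in the following form \cite[Theorem 2.5]{Ts}. Suppose that $M\ge3$ hypotheses have pairwise squared distances at least $\Delta$, and pairwise Kullback--Leibler divergences at most $(\log M)/20$. Then, under one of them, any estimator has squared error at least $\Delta/4$ with probability at least $c$. In our model the divergence between two samples is at most $Cn\|\mu-\mu'\|^2$.

Fix a nonzero $C^\infty$ function $\varphi$, supported in $(0,1)$, with $\int\varphi=0$. Let $\epsilon>0$ be a small constant. The first two families below are the usual ones for sparse additive models \cite{RWY}, scaled to respect the bound $B$. For them we use the given $u$, or $u(t)=y_0+t$ if none is given.

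\emph{Components.} Let $N=\lceil n^{1/(2d+1)}\rceil$. For $j\le s_*$, put
\[
f_j(x)=\epsilon N^{-d}\sum_{l=0}^{N-1}\omega_{jl}\varphi(Nx-l),\qquad\omega_{jl}=\pm1 .
\]
Then $\|f_j\|_{W_2^d}\le C\epsilon$; for noninteger $d$ this follows by interpolation. The Varshamov--Gilbert lemma gives a subfamily with $\log M\ge cs_*N$ in which $\sum_j\|f_j-f_j'\|_2^2\asymp\epsilon^2s_*N^{-2d}$ for all distinct members $f,f'$.

\emph{Support.} This family is needed only if $\log p\ge n^{1/(2d+1)}$. In that case $\log(p/s_*)\ge\frac12\log p$, because $s_*\le2\sqrt n$. Put $f_j=\epsilon\omega_j\sqrt{(\log p)/n}\,\varphi$, where $\omega\in\{0,1\}^p$ has $s_*$ ones. By \cite[Lemma 4.10]{Ma}, there is a set of such vectors with $\log M\ge cs_*\log p$ and pairwise Hamming distances at least $s_*/2$. The squared distances are of order $\epsilon^2s_*(\log p)/n$.

In both families, choose $\alpha$ so that $Ef(X)=0$. Then $\|f\|_\infty\le C\epsilon s_*\sqrt r\le C\epsilon$, so the hypotheses are admissible. Assumptions 1 and 3 give $\|\mu-\mu'\|^2\asymp\sum_j\|f_j-f_j'\|_2^2$. For small $\epsilon$, Fano's lemma yields the lower bound $cs_*r$ for both losses.

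\emph{Link.} Fix $f(x)=a(x_1-1/2)$, with $a>0$ a small constant. Let $N=\lceil n^{1/(2\beta+1)}\rceil$, and for $\omega\in\{\pm1\}^N$ put
\[
h_\omega(x)=\epsilon N^{-\beta}\sum_{l=0}^{N-1}\omega_l\varphi(Nx-l),\qquad
u_\omega(t)=y_0+t+h_\omega(t/a+1/2)-Eh_\omega(X_1).
\]
Since $c_1<1$, these links are admissible for small $\epsilon$. On a Varshamov--Gilbert subfamily, $\log M\ge cN$ and
\[
\|\mu_\omega-\mu_{\omega'}\|^2=\Var\{(h_\omega-h_{\omega'})(X_1)\}\asymp\epsilon^2N^{-2\beta}.
\]
Fano's lemma gives the lower bound $cr_0$. The larger of $s_*r$ and $r_0$ is at least $\rho_*/2$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:sel}}
\begin{proof}
Apply Lemma \ref{lem:supp} with $D=\{j\}$, in both directions. By Theorem \ref{thm:main}(ii), for all $j$,
\begin{equation}\label{two}
\|\hat f_j\|_2^2\le C(\|f_j\|_2^2+\rho_*),\qquad\|f_j\|_2^2\le C(\|\hat f_j\|_2^2+\rho_*).
\end{equation}
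Also $\rho_*\le kr+r_0\le C\rho_*$. For large $a_1$, the first inequality excludes every $j\notin T$ from $\hat T$. For large $C_1$, the second inequality and \eqref{min} place every $j\in T$ in $\hat T$. This proves (i).

On the event $\hat T=T$, the refit coincides with the first step run on the deterministic set $T$. The pair $(X_T,Y)$ inherits the assumptions, so Theorem \ref{thm:main} applies to that run with $p=s$. Since $s=|\hat T|\le k\le n$, its value of $r$ is at most $Cn^{-2d/(2d+1)}$. This proves (ii).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:gic}}
\begin{proof}
Lemma \ref{lem:emp} requires only that $F$ be bounded. It therefore applies with $F=\mu$ to every candidate $\gamma$, whether or not its smoothness values are correct. There are $O(n)$ candidates, so \eqref{rss} holds for all of them, with $\rho=\rho_\gamma$, with high probability.

Compare $\hat\gamma$ with $\gamma_*=(\lceil C_*s_*\rceil,d,\beta)$. From $GIC(\hat\gamma)\le GIC(\gamma_*)$ we get
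\[
\tfrac12\|\hat\mu_{\hat\gamma}-\mu\|^2+(a_2-C)\rho_{\hat\gamma}\le2\|\hat\mu_{\gamma_*}-\mu\|^2+(a_2+C)\rho_{\gamma_*}.
\]
Take $a_2\ge C+1$. By Theorem \ref{thm:main}(ii), both $\|\hat\mu_{\hat\gamma}-\mu\|^2$ and $\rho_{\hat\gamma}$ are $O(\rho_*)$. The other error bounds follow from Lemmas \ref{lem:supp} and \ref{lem:stab}, as before. This proves (i).

The inequalities \eqref{two} now hold for the selected estimator. Under \eqref{min} they force $\hat f_j\ne0$ for all $j\in T$, so the selected $k$ is at least $s$. If $\mathcal D=\{(d,\beta)\}$, it follows that $\rho_*\le\rho_{\hat\gamma}\le C\rho_*$. The argument for Theorem \ref{thm:sel}(i) then gives $\hat T=T$.
\end{proof}

\end{document}
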